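# On the Price of Raw Local Updates in Differentially Private Federated Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cross-silo federated linear contextual bandits (LCBs) in which each silo acts on its raw local data and privatizes only what it sends. This is the design of the Private-FedLinUCB algorithm of Zhou and Chowdhury. We show that its stated privacy guarantees fail, because one user can redirect every later action in her batch. We then determine how much a better privacy protocol can recover.

First, within their framework and with their $\sqrt{MT}$ synchronizations, the best possible regret grows as $T^{3/4}$ instead of $\sqrt T$. Second, for every finite $\epsilon$, no private mechanism can consistently estimate an arm's mean, or identify the best arm, from data collected by UCB. Third, under strong privacy, any algorithm with a deterministic action rule that matches an isolated silo on one easy instance gains nothing from collaboration in the worst case. An algorithm with secret random exploration avoids this last obstruction.

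## 1 Introduction

In a cross-silo federated LCB, each of $M$ silos (say, hospitals) serves one new user in each of $T$ rounds. The user's context determines a finite action set $\mathcal X_{t,i}\subset\mathbb R^d$. Silo $i$ picks $x_{t,i}\in\mathcal X_{t,i}$ and observes a reward with mean $\langle x_{t,i},\theta^*\rangle$. The silos exchange messages with a server in order to reduce the group regret

$$R_M(T)=\sum_{i=1}^M\sum_{t=1}^T\Big[\max_{x\in\mathcal X_{t,i}}\langle x,\theta^*\rangle-\langle x_{t,i},\theta^*\rangle\Big].$$

Silo-level local differential privacy (LDP) constrains a silo's messages and leaves its actions unconstrained. This invites a natural design: learn from raw local data, and add noise on the way out. Zhou and Chowdhury [ZC23] follow it, after closing a leak in the communication schedule of Dubey and Pentland [DP20]. With $\sqrt{MT}$ synchronizations, they report regret $\widetilde O(M^{3/4}\sqrt{T/\epsilon})$ under silo-level LDP and $\widetilde O(\sqrt{MT/\epsilon})$ under shuffle DP (SDP). Their framework accepts other privacy protocols as well. We ask how far any protocol can take this design.

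### 1.1 Our Contributions

**A privacy gap in [ZC23].** In Section 4 we show that the statistics of a batch of $B$ users have sensitivity $2B$, whereas the noise in [ZC23] is calibrated to sensitivity one. We then prove three limits on repairing this through the protocol.

**(i) The best protocol for LinUCB.** After an arbitrarily small perturbation of any context sequence, protecting one user of LinUCB forces a silo to protect the whole batch (Section 6.1). We determine the optimal noise level in the framework of [ZC23] up to logarithmic factors. With their schedule and tuning rule, the resulting regret is $\widetilde\Theta(M^{1/2}T^{3/4}/\sqrt\epsilon)$ under silo-level LDP and $\widetilde\Theta(M^{1/4}T^{3/4}/\sqrt\epsilon)$ under SDP.

**(ii) No consistent private inference from UCB.** Our main theorem concerns ordinary multi-armed instances and arbitrary release mechanisms (Section 6.2). Typical UCB runs on two different instances are linked by a number of user changes that stays bounded as $T\to\infty$. Hence even the best arm's mean, which is observed $T-o(T)$ times, cannot be estimated privately and consistently.

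**(iii) A lower bound for all deterministic rules.** For such rules, collaboration helps in the worst case only if some silo is willing to waste $\Omega(1/(\epsilon\sqrt M))$ pulls on a noiseless instance (Section 6.3). This threshold is tight up to logarithmic factors, and secret random exploration removes it.

These are limits on acting on raw data, not on the minimax regret of the problem. The lazy variant in [ZC23, Appendix F.2], which acts only on synchronized statistics, escapes our example and keeps the reported regret. It is offered there as an optional strengthening. Our results show that a change of action rule is required.

## 2 Related Work

Silo-level privacy comes from federated supervised learning [LR23]. Federated LCBs have also been studied with a whole client as the unit of privacy [HZM+23]. For a single agent, the $\sqrt{T/\epsilon}$ cost of [SS18] has been replaced by an additive one [CLRS25, Zho26]. Zhou [Zho26] freezes the policy within each block and notes that this makes the block statistics sums of per-user terms. We prove what is lost without such a step.

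The lower bounds for private bandits in [SS18, AB22, Luu26] assume that the actions are private, or jointly private. Ours allow arbitrary leakage through the actions. Azize and Basu [AB24] compare privacy for full reward tables with privacy for observed rewards. Neel and Roth [NR18] use private data collection to reduce bias, while we study private analysis after non-private collection.

Data-dependent sampling and preprocessing are known to weaken privacy [BDG+22, HSS24]. The inability to use unobserved rewards also constrains truthful bandit mechanisms [BSS14]. The closest precursor of our main theorem is the attack of Jun et al. [JLMZ18], which misleads UCB by corrupting $O(\log T)$ rewards. A logarithmic number of changes is compatible with consistent private estimation, whereas a bounded number is not. To our knowledge, no such impossibility was known.

The $\sqrt M$ factor in Theorem 6.2 is the classical cost of local aggregation [BNO08, CSS12]. Our algorithm combines amplification by subsampling [KLN+11] with private elimination [SS19]. Hidden exploration has been used before against corruption [LMP18] and under joint privacy [Luu26].

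## 3 Differential Privacy in Federated LCBs

As in [ZC23], a user's *record* holds her context and the reward she would give to each action. Actions have norm at most one and rewards lie in $[0,1]$. Two datasets are *adjacent* if they differ in one record. Privacy must hold for all datasets. Regret is measured on *instances*, where rewards are independent across users and have linear means with $\|\theta^*\|\le1$.

A silo never sees a full record. It sees only its *trajectory*, the sequence of contexts, chosen actions and observed rewards.

Two distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

**Definition 3.1 (Silo-level LDP).** An algorithm is $(\epsilon,\delta)$-silo-level LDP if, for each silo and each strategy of the server and the other silos, adjacent datasets at that silo produce $(\epsilon,\delta)$-close transcripts.

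**Definition 3.2 (SDP).** An algorithm is $(\epsilon,\delta)$-SDP if changing one of the $MT$ records leaves the shuffler's outputs $(\epsilon,\delta)$-close.

**Remark 3.3.** In [ZC23] the other silos' messages are fixed in advance. The two forms of silo-level LDP agree when $\delta=0$, and also for messages sent before anything is received. Only Theorem 6.6 with $\delta>0$ needs the adaptive form.

## 4 A Privacy Gap in the State-of-the-Art

### 4.1 The Framework

In Private-FedLinUCB, silo $i$ keeps the raw sums $W_i=\sum xx^\top$ and $U_i=\sum xy$ over its current batch. It follows the LinUCB rule [APS11], with fixed tie-breaking:

$$x_{t,i}\in\arg\max_{x\in\mathcal X_{t,i}}\ \langle x,\hat\theta\rangle+\beta_t\|x\|_{V^{-1}},\qquad V=\lambda I+\widetilde W+W_i,\qquad \hat\theta=V^{-1}(\widetilde U+U_i).\tag{1}$$

Every $B$ rounds, where $B$ divides $T$, each silo applies a local randomizer with its own coins. The messages may be shuffled. The server then broadcasts estimates $\widetilde W,\widetilde U$ of the sums over all users so far, and the silos reset $W_i,U_i$. Initially $\widetilde W$ and $\widetilde U$ are zero.

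A protocol has *noise level* $\sigma$ if, on every dataset, each entry of the errors in $\widetilde W$ and $\widetilde U$ is centered and $\sigma$-sub-Gaussian. We treat $d$ as a constant. The *standard tuning* takes $\lambda=\widetilde\Theta(1+\sigma)$ and $\beta_t=\widetilde\Theta(\sqrt\lambda)$. The constants ensure that $\lambda\ge\sigma$, that $\beta_t\ge\sqrt\lambda$, and that both errors always have norm at most $\lambda/2$ with probability $1-\alpha$. The generic bound of [ZC23, Appendix B] is then

$$R_M(T)=\widetilde O\big(MB+\sqrt{MT}+\sqrt{\sigma MT}\big).\tag{2}$$

Their Gaussian tree protocol has $\sigma=\widetilde O(\sqrt M/\epsilon)$ and their two shuffle protocols have $\sigma=\widetilde O(1/\epsilon)$. The privacy proofs require that, given earlier messages, one user changes one input of the protocol by norm at most one.

### 4.2 Gap in Sensitivity Analysis

That requirement fails under rule (1), because a user also influences which rewards are read from later users.

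**Example 4.1 (One user steers a batch).** Let $s\in\{-1,1\}$. The first user has the single action $se_1$ and reward 1. Users $2,\dots,B$ have actions $\pm e_1$ and give reward 1 to both. The two values of $s$ give adjacent datasets.

The actions $\pm e_1$ have equal bonuses and $V$ is diagonal, so (1) follows the sign of the first coordinate of $U_i$. By induction it plays $se_1$ throughout. The batch ends with $U_i=sBe_1$.

**Proposition 4.2.** If a protocol with noise level $\sigma$ makes Private-FedLinUCB $(\epsilon',1/2)$-silo-level LDP or $(\epsilon',1/2)$-SDP, then $\epsilon'\ge B^2/(2\sigma^2)-\log4$.

*Proof.* Place Example 4.1 in one silo and give zero rewards in the others. The sign of the first coordinate of the first broadcast $\widetilde U$ equals $s$, except with probability at most $p=e^{-B^2/(2\sigma^2)}$. Privacy gives $1-p\le e^{\epsilon'}p+1/2$, so $4e^{\epsilon'}p\ge1$. ∎

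Fix $M,\epsilon,\delta$ and take the recommended $B=\sqrt{T/M}$. The silo-level protocol and the vector-sum shuffle protocol of [ZC23] then have true privacy loss $\widetilde\Omega(T)$. Their amplification-based guarantee concerns very small $\epsilon$. Theorem 6.2 refutes it as well, for example at $\epsilon=\Theta(1/(T\sqrt M))$ and $\delta=\epsilon^2/4$.

## 5 Our Approach

Large sensitivity rules out small additive noise, but a cleverer mechanism might still release accurate information on typical data. To handle all mechanisms, we measure distance between trajectories directly.

### 5.1 Conflict Distance

Fix a deterministic action rule and a period in which the silo receives no messages. A trajectory is *feasible* if the rule produces it on some dataset. Two trajectories *conflict* in round $t$ if their contexts differ, or if they play the same action and see different rewards. Playing different actions in the same context is not a conflict.

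**Definition 5.1 (Conflict distance).** The distance $\rho(\tau,\tau')$ is the least total number of conflicts between consecutive members of a chain of feasible trajectories from $\tau$ to $\tau'$.

**Lemma 5.2.** Let $\mathcal M$ be a randomized function of the trajectory that is $(\epsilon,\delta)$-DP in the dataset. If $\rho(\tau,\tau')\le k$, then $\mathcal M(\tau)$ and $\mathcal M(\tau')$ are $(k\epsilon,ke^{k\epsilon}\delta)$-close.

*Proof.* By induction on rounds, a dataset produces a feasible trajectory whenever each record agrees with the corresponding observation. In a round without conflict, a single record can agree with both trajectories. So two feasible trajectories with $j$ conflicts arise from datasets that differ in $j$ records. Datasets with the same trajectory give the same output law. The chain therefore needs at most $k$ applications of the privacy inequality. ∎

### 5.2 Algorithm: Secret-Gate

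Lemma 5.2 relies on knowing which rewards the silo reads. The following two-armed algorithm hides this. The silos first decide privately whether the gap is small enough for collaboration to pay.

Put $\gamma=\epsilon\sqrt M$ and $\ell=\lceil C\log(2MT)\rceil$ for a large constant $C$. If $\gamma\ge1/2$, start at step 3. Otherwise let $J=\lceil\log_2(1/\gamma)\rceil$.

> **Algorithm 1: Secret-Gate** (stopped after $T$ rounds)
>
> 1. **Gate.** Each silo repeats the following $\ell$ times on fresh users, starting each repetition *active*.
>    - For $j=1,\dots,J$, take a block of $n=2\ell4^J$ users. If active, secretly choose two disjoint uniformly random sets of $\ell4^j$ positions. Play arm 1 on the first set and arm 2 on the second. With $\hat\Delta_j$ the absolute difference of the two average rewards, stay active with probability $\min\{1,(3-2^j\hat\Delta_j)_+\}$.
>    - Serve all other users with one local copy of UCB1, which sees only the users it serves.
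>    - After block $J$, send a random bit with mean $\frac14+\frac{\mathbf 1\{\text{active}\}}{2\sqrt M}$.
> 2. **Decision.** If the $M\ell$ bits average less than $\frac14+\frac1{4\sqrt M}$, every silo continues with UCB1 and sends nothing more. Otherwise go to step 3.
> 3. **Pooling.** In phase $k=0,1,\dots$, each silo plays each arm $2^k$ times in a fixed order. It sends the difference of the reward sums plus Laplace noise of scale $1/\epsilon$. Once the sum of a phase's messages exceeds $\ell(\sqrt{M2^k}+\sqrt M/\epsilon)$ in absolute value, all silos commit to the arm it favors.

## 6 Theoretical Results

Proofs for Sections 6.1, 6.2 and 6.3 are in Appendices A, B and C, respectively.

### 6.1 LinUCB under Any Privacy Protocol

Take any finite action sets $\mathcal X_2,\dots,\mathcal X_B$ in the open unit ball of $\mathbb R^{d-1}$. Their *$\eta$-perturbation* gives user 1 the single action $e_1\in\mathbb R^d$ with reward $1/2$. It gives user $t\ge2$ the actions $\{(\pm\eta,z):z\in\mathcal X_t\}$.

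**Theorem 6.1 (Collapse to batch-level privacy).** Fix these sets, $\lambda>0$ and the radii $\beta_t$. For all sufficiently small $\eta>0$, any two first-batch trajectories of rule (1) on the $\eta$-perturbation have conflict distance at most 2.

By Lemma 5.2, any private message about this batch is $(2\epsilon,2e^{2\epsilon}\delta)$-private with respect to all rewards of users $2,\dots,B$ at once. For small $\epsilon$ and $\delta$, it can barely indicate whether those rewards were all 0 or all 1.

**Theorem 6.2 (Optimal noise level).** Let $d\ge2$, $B\le T/2$, $\epsilon\le1$ and $0<\delta\le\epsilon^2/4$.

(a) A protocol that makes Private-FedLinUCB $(\epsilon,\delta)$-silo-level LDP has noise level $\sigma\ge B\sqrt M/(\sqrt3\,\epsilon)$. Under $(\epsilon,\delta)$-SDP, it has $\sigma\ge B/(\sqrt3\,\epsilon)$.

(b) Both bounds are attained up to logarithmic factors.

(c) For every protocol with noise level $\sigma$, the standard tuning has regret $\Omega(\min\{MT,\sqrt{\sigma MT}\})$ on some instance, with probability at least $1-\alpha$.

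**Corollary 6.3.** With $B=\sqrt{T/M}$ and the standard tuning, the smallest worst-case regret of Private-FedLinUCB over all such private protocols is

$$\widetilde\Theta\Big(\min\Big\{MT,\frac{M^{1/2}T^{3/4}}{\sqrt\epsilon}\Big\}\Big)\ \text{ under silo-level LDP},\qquad\widetilde\Theta\Big(\min\Big\{MT,\frac{M^{1/4}T^{3/4}}{\sqrt\epsilon}\Big\}\Big)\ \text{ under SDP}.$$

**Comparison with [ZC23].** Both reported privacy costs must be multiplied by $\sqrt B$. Recovering them under rule (1) takes $\widetilde\Omega(T)$ synchronizations.

### 6.2 UCB on a Fixed Instance

The examples above use designed contexts. We now take the fixed arms $e_1,\dots,e_d$ with $d\ge2$. In a silo that has received no messages, rule (1) maximizes

$$I_a(t)=\frac{S_a(t)}{\lambda+n_a(t)}+\frac{\beta_t}{\sqrt{\lambda+n_a(t)}},$$

where $n_a(t)$ and $S_a(t)$ are the pull count and reward sum of arm $a$ before round $t$. We allow any fixed $\lambda\ge0$, with $I_a=\infty$ when $\lambda+n_a=0$. We assume that $\beta_t\ge0$ is nondecreasing and

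$$\beta_t^2/\log\log t\to\infty,\qquad\beta_t=O(t^{1/20}),\qquad\beta_{t+1}-\beta_t=O(t^{-1/2}).\tag{3}$$

This covers UCB1 [ACF02], the radii of [ZC23] for fixed $\lambda$, and some rules that explore polynomially often. Call an instance *regular* if its records are i.i.d. and its means are below 1 and not all equal.

**Theorem 6.4 (Bounded conflict distance).** Let $\tau_T,\tau'_T$ be the first $T$ rounds of independent UCB runs on any two regular instances. Under (3), almost surely

$$\sup_T\rho(\tau_T,\tau'_T)<\infty.$$

**Corollary 6.5 (No consistent private inference).** Fix any $\epsilon<\infty$ and let $\delta_T\to0$. Let $\mathcal M_T$ be any randomized function of $\tau_T$ that is $(\epsilon,\delta_T)$-DP in the dataset. For all regular instances $\nu,\nu'$ and all events $E_T$,

$$\mathbb P_\nu[\mathcal M_T\in E_T]\to1\quad\Longleftrightarrow\quad\mathbb P_{\nu'}[\mathcal M_T\in E_T]\to1.$$

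For example, run UCB1 on two Bernoulli arms. Suppose a private analysis names arm 1 as the winner with probability tending to one when the means are $(0.9,0.1)$. Then it also does so when the means are $(0.1,0.9)$.

**Comparison with regret-based lower bounds.** Corollary 6.5 cannot be deduced from low regret. Consider a rule that cycles through the arms in rounds $1,2,4,8,\dots$ and runs UCB1 on the other users. It has logarithmic regret. Yet Laplace noise on the reward sums from the scheduled rounds gives private, consistent estimates of every mean.

### 6.3 Arbitrary Action Rules

An action rule is *public-coin* if each action is a deterministic function of the current context, the silo's trajectory and the messages it has sent and received. The server may broadcast random bits, and messages may use secret randomness. Both algorithms of [ZC23] have public-coin action rules.

Let $\nu_\mu$ be the two-armed instance in which arm 1 always pays $1/2$ and arm 2 pays $\mathrm{Ber}(\mu)$. On the noiseless instance $\nu_0$, an isolated UCB1 silo pulls arm 2 only $O(\log T)$ times.

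**Theorem 6.6 (Lower bound for public-coin rules).** Consider an $(\epsilon,\delta)$-silo-level LDP algorithm with a public-coin action rule and any interactive protocol with finitely many possible transcripts. Suppose that on $\nu_0$, with probability at least $0.99$, no silo pulls arm 2 more than $m$ times, where

$$m\le\frac1{20\epsilon\sqrt M},\qquad\delta\le\frac{8^{-m}}{40MT}.$$

Then for every $\Delta\in(0,1/4]$, one of the instances $\nu_{1/2\pm\Delta}$ has

$$\mathbb E R_M(T)\ge\frac{M\Delta}{10}\min\Big\{T,\Big\lfloor\frac1{16\Delta^2}\Big\rfloor\Big\}.$$

In particular, the worst-case regret is at least $M\sqrt T/40$, the order achieved without communication.

**Theorem 6.7 (Performance with secret exploration).** Algorithm 1 is $(\epsilon,0)$-silo-level LDP. On every two-armed instance with gap $\Delta$, each silo has expected regret

$$\widetilde O\Big(\min\Big\{\frac1\Delta,\ 1+\frac1{M\Delta}+\frac1{\epsilon\sqrt M}\Big\}\Big).$$

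Its expected group regret is therefore $\widetilde O(\sqrt{MT}+M+\sqrt M/\epsilon)$. On $\nu_0$, with probability at least $0.99$, every silo pulls arm 2 only $O(\log^2(2MT))$ times.

Suppose $\epsilon\sqrt M\log^2(2MT)$ is below a small constant and $T\ge\epsilon^{-2}$. Under pure privacy, a public-coin rule with the same guarantee on $\nu_0$ is then worse by a factor $\widetilde\Omega(\sqrt M)$ in the worst case.

The threshold on $m$ is tight up to logarithmic factors. Step 3 alone is public-coin, and it attains the same group regret with $m=\widetilde O(1+1/(\epsilon\sqrt M))$.

### 6.4 Key Techniques: Overview

Unread rewards can be rewritten at no privacy cost. For Theorem 6.4, we first raise the unread rewards of a bad arm. Finitely many further changes make UCB switch to that arm. The former best arm is now pulled rarely, though still infinitely often, so we cannot afford to change each of its observed rewards.

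The key observation is that the times of those pulls depend on the arm's rewards. If we replace all of its rewards by a generic constant, the new pulls meet the old ones only finitely often. Alternating these two moves erases the instance.

For Theorem 6.6, we set the first $m$ rewards that each silo reads from arm 2 to zero. Privacy hides this change, and the silos then behave as on $\nu_0$. Secret exploration defeats the argument because the positions to change are unknown.

## 7 Concluding Remarks

**Scope.** The bound in Theorem 6.4 is not explicit, and it depends on the instances and the tuning. Theorem 6.1 has the constant 2 for every tuning, but perturbs the contexts. Theorem 6.6 constrains algorithms only when $\epsilon\sqrt M$ is small.

**Future work.** It remains open whether all UCB1 trajectories lie within a universal conflict distance of one another. It would also be useful to extend Theorem 6.7 from two arms to general LCBs.

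## Appendix A: Additional Details on LinUCB

### A.1 Proof of Theorem 6.1

Let user 1 have the action $se_1$, with $s=\pm1$, and reward $1/2$. We claim that for small $\eta$, every later action has first coordinate $s\eta$. The constants below depend only on $B,\lambda$ and the radii.

Whatever the earlier actions and rewards, $V$ is within $O(\eta)$ of a block-diagonal matrix with blocks $\lambda+1$ and $\lambda I+\sum zz^\top$. The first coordinate of $U_i$ is $s/2+O(\eta)$. Hence

$$\hat\theta_1=\frac{s}{2(\lambda+1)}+O(\eta),\qquad|e_1^\top V^{-1}(0,z)|=O(\eta\|z\|).$$

Let $x_\pm=(\pm\eta,z)$. Their squared $V^{-1}$-norms differ by $4\eta|e_1^\top V^{-1}(0,z)|=O(\eta^2\|z\|)$. Each of these norms is at least $\|z\|/\sqrt{\lambda+B}$. So the bonuses differ by $O(\eta^2)$, and they are equal if $z=0$. The index of $x_+$ minus that of $x_-$ is therefore $s\eta/(\lambda+1)+O(\eta^2)$, which proves the claim.

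Let $\tau^-$ be any feasible trajectory with $s=-1$. After round 1, it never plays the same action as a trajectory with $s=1$. Every trajectory with $s=1$ thus has exactly one conflict with $\tau^-$. ∎

### A.2 Proof of Theorem 6.2 and Corollary 6.3

**(a) Lower bound on noise.** Let $s$ be a uniform sign. Given $s$, let $Z$ have density $p_s$, where $p_+$ and $p_-$ are $(\epsilon,\delta)$-close. Put

$$r=\mathbb E[s\mid Z]=\frac{p_+-p_-}{p_++p_-},\qquad c=\tanh(\epsilon/2).$$

We have $(r-c)(p_++p_-)=(1-c)(p_+-e^\epsilon p_-)$. This identity and its mirror image give $\mathbb E(|r|-c)_+\le\delta$. Since $r^2\le c^2+2(|r|-c)_+$,

$$\mathbb Er=0,\qquad\mathbb Er^2\le\epsilon^2/4+2\delta\le3\epsilon^2/4.\tag{4}$$

For silo-level LDP, give silo $i$ the dataset of Example 4.1 with an independent uniform sign $s_i$. Let $Z_i$ be its first message and $r_i=\mathbb E[s_i\mid Z_i]$. The pairs $(s_i,Z_i)$ are independent.

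Let $F$ be the first coordinate of the first broadcast $\widetilde U$, divided by $B$. Then $\mathbb E[F\mid s_1,\dots,s_M]=\sum_is_i$ and $\mathbb EF^2\le M+\sigma^2/B^2$. By Cauchy–Schwarz and (4),

$$M=\mathbb E\Big[F\sum_is_i\Big]=\mathbb E\Big[F\sum_ir_i\Big]\le\sqrt{(M+\sigma^2/B^2)\cdot3M\epsilon^2/4}.$$

Hence $\sigma^2/B^2\ge4M/(3\epsilon^2)-M\ge M/(3\epsilon^2)$.

For SDP, use the example in one silo and zero rewards elsewhere. Let $Z$ be the shuffler's first output. The same calculation applies with a single sign.

**(b) Matching protocols.** Divide each batch statistic by $2B$ and pass it, as one input, to the Gaussian or vector-sum tree protocol of [ZC23]. Multiply the outputs by $2B$. Given earlier messages, a user influences only her own batch, since $W_i$ and $U_i$ are reset. The requirement stated at the end of Section 4.1 now holds, and the noise level is multiplied by $2B$.

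**(c) Regret.** Put $N=MT$ and $t_1=B\lfloor T/(2B)\rfloor\in[T/3,T/2]$. Use noiseless rewards with

$$\theta^*=\Delta e_1,\qquad\Delta=\tfrac1{16}\sqrt{\lambda/(N+\lambda)}.$$

Users up to round $t_1$ have the single action $e_1$. Later users have the actions $e_1/25$ and $e_2$.

Work on the event that both errors always have norm at most $\lambda/2$. Write $V=G+H$, where $G$ is the true Gram matrix of the data behind $V$ and $\frac\lambda2I\preceq H\preceq\frac{3\lambda}2I$. If $\xi$ is the error in $\widetilde U$, then $V(\hat\theta-\theta^*)=\xi-H\theta^*$. Thus

$$\|\hat\theta-\theta^*\|_V\le\sqrt{\lambda/2}+\Delta\sqrt{3\lambda/2}\le0.8\beta_t.$$

After round $t_1$, the matrix $G$ is diagonal with $G_{11}\ge N/3$ and $G_{22}\le N$. With $b=\beta_t/\sqrt{N+\lambda}$, this gives

$$\beta_t\|e_1\|_{V^{-1}}\le\sqrt3\,b,\qquad\beta_t\|e_2\|_{V^{-1}}\ge0.8b,\qquad\Delta\le b/16.$$

The index of $e_2$ is at least $0.16b$. The index of $e_1/25$ is at most $(1/16+1.8\sqrt3)b/25<0.13b$. Every later user therefore receives $e_2$, and the regret is at least $N\Delta/50$. Since $\lambda\ge\sigma$, this proves (c).

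Corollary 6.3 follows from (a), (b), (c) and (2). ∎

## Appendix B: Additional Details on UCB

### B.1 Two Lemmas on Reward Tables

A *table* is an array $Y_t(a)\in[0,1]$ with $t\ge1$ and $a\in[d]$. Call $F\subseteq\mathbb N$ *sparse* if $|F\cap[t]|=O(t^{1/10})$.

Arm $j$ *leads at level $h$* in $Y$ if column $j$ equals $h$ outside a sparse set, and UCB on $Y$ pulls other arms only on a sparse set of rounds. In that case (3) gives

$$I_j(t)=h+O(t^{-9/20}).\tag{5}$$

If, in addition, all other columns equal a constant $v<h$, we call $Y$ *flat of type $(j,h,v)$*.

**Lemma B.1 (Promotion).** Let $E$ be sparse, let $0\le g<h\le1$, and let $r(t)=O(t^{1/10})$ be nonnegative and nondecreasing. For all sufficiently large $t_0$, the following holds for every table. If column $j$ equals $h$ outside $E\cap(t_0,\infty)$, and the run satisfies $S_a(t)\le gn_a(t)+r(t)$ for all $t$ and $a\ne j$, then $j$ leads at level $h$.

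*Proof.* Put $\kappa=(h-g)/2$ and choose $t_1$ with $\beta_{t_1}\ge\sqrt\lambda$. For $t\ge t_1$, the bonus of arm $j$ is at least $h\lambda/(\lambda+n_j(t))$. So whenever its index is finite,

$$I_j(t)\ge h-\frac{|E\cap(t_0,t)|}{\lambda+n_j(t)}.\tag{6}$$

We show by induction that $I_j(t)\ge h-\kappa$ for all $t\ge t_1$. For $t\le t_0$ this follows from (6).

Suppose it holds on $[t_1,t)$. If an arm $a\ne j$ is pulled in such a round $s$, with $n=n_a(s)\ge1$, then

$$g+r(s)/n+\beta_s/\sqrt n\ge I_a(s)\ge g+\kappa.$$

Hence $n\le2r(s)/\kappa+4\beta_s^2/\kappa^2$. The number of pulls of arms other than $j$ before round $t$ is thus at most

$$d\big(t_1+1+2r(t)/\kappa+4\beta_t^2/\kappa^2\big)=O(t^{1/10}).\tag{7}$$

This bound does not involve $t_0$. Take $t_0$ so large that, for all $t>t_0$, (7) is at most $t/2-1$ and $|E\cap[t]|\le\kappa t/2$. Then $n_j(t)\ge t/2$, and (6) completes the induction. So (7) holds for all $t$. ∎

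**Lemma B.2 (Avoidance).** Let $F$ be sparse and $h\in(0,1]$. For Lebesgue-almost every $v\in(0,h)$, the following holds. On every flat table of type $(j,h,v)$, UCB pulls an arm other than $j$ in only finitely many rounds of $F$.

*Proof.* Define

$$f_t(n,v)=\frac{vn}{\lambda+n}+\frac{\beta_t}{\sqrt{\lambda+n}}.$$

Let $G_t$ be the set of $v\in(0,h)$ such that $|f_t(n,v)-h|\le t^{-1/3}$ for some integer $1\le n\le t^{1/8}$. The slope of $f_t$ in $v$ is at least $1/(1+\lambda)$, so $G_t$ has measure at most $2(1+\lambda)t^{-5/24}$. The $k$th element of $F$ is $\Omega(k^{10})$, so these measures are summable over $F$. By Borel–Cantelli, almost every $v$ lies in $G_t$ for only finitely many $t\in F$.

It remains to show that $v\in G_t$ whenever $t$ is large and an arm $a\ne j$ is pulled in round $t$. Let $s<t$ be the last round in which $j$ was pulled. Since $j$ leads, $t-s=O(t^{1/10})$ and $n_a(t)\le t^{1/8}$. Also $n_a(s)\ge1$, because the index of an unpulled arm tends to infinity while $I_j(s)$ is bounded.

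Once $\beta_t\ge2\sqrt\lambda$, differentiation shows that $f_t(n,v)$ is nonincreasing in $n$. Therefore

$$I_j(t)\le f_t(n_a(t),v)\le f_t(n_a(s),v)\le I_a(s)+\beta_t-\beta_s\le I_j(s)+O(t^{-2/5}).$$

By (5), $f_t(n_a(t),v)=h+O(t^{-2/5})$, so $v\in G_t$. ∎

### B.2 Proof of Theorem 6.4

Write $Y\approx Y'$ if a finite chain of tables joins them, in which consecutive runs have finitely many conflicts. This is an equivalence relation. Truncating the chain bounds $\rho(\tau_T,\tau'_T)$ uniformly in $T$. So it suffices to prove $Y\approx Y'$ almost surely, for tables $Y,Y'$ drawn from the two instances.

Let $\bar\mu<1$ be the largest mean in either instance, and fix $\bar\mu<g<h_1<h_2<1$.

**Step 1: Bad arms are pulled sparsely.** The successive rewards observed from each arm are i.i.d. By the law of the iterated logarithm and (3), almost surely, for all large $t$ and all $a$,

$$\mu_a\le I_a(t)\le\mu_a+2\beta_t/\sqrt{\lambda+n_a(t)}.$$

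Fix a suboptimal arm $j$, and let $E$ be the set of rounds in which the run on $Y$ pulls it. Then $|E\cap[t]|=O(\beta_t^2)$, so $E$ is sparse.

**Step 2: Promote a bad arm.** Let $h\in\{h_1,h_2\}$. For a deterministic $t_0$, form $Y^{t_0}$ by setting column $j$ of $Y$ to $h$ outside $E\cap(t_0,\infty)$. The runs on $Y$ and $Y^{t_0}$ can conflict only in $[t_0]$. Indeed, if both pull $j$ in a later round, that round lies in $E$ and the entry is unchanged.

The action of the run on $Y^{t_0}$ in round $t$ is determined by the first $t-1$ rows of $Y$. Put $\xi=8(g-\bar\mu)$. By Hoeffding's lemma, $\exp(\xi(S_a(t)-gn_a(t)))$ is a supermartingale along this run for each $a\ne j$. Ville's inequality gives

$$\mathbb P\big[\exists t,\ a\ne j:\ S_a(t)>gn_a(t)+r\big]\le de^{-\xi r}.$$

Given $\alpha>0$, choose the constant $r$ so that this is at most $\alpha$. Then choose $t_0$ so that, with probability at least $1-\alpha$, it is large enough for Lemma B.1 with the random set $E$. With probability at least $1-2\alpha$, arm $j$ leads at level $h$ in $Y^{t_0}$.

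Since $\alpha$ is arbitrary, $Y$ is almost surely equivalent to a table in which $j$ leads at level $h$. The same argument applies to $Y'$. The remaining steps are deterministic.

**Step 3: Flatten.** Suppose $j$ leads at level $h$ in a table $A$. We claim that for almost every $v\in(0,h)$, $A$ is equivalent to a flat table of type $(j,h,v)$ whose column $j$ differs from that of $A$ in finitely many entries.

Replace all other columns by $v$, and set the first $t_0$ entries of column $j$ to $h$. For large $t_0$, Lemma B.1 with $g=v$ and $r=0$ shows that the new table is flat. After $t_0$, a conflict requires both runs to pull an arm other than $j$. The rounds in which the run on $A$ does so form a sparse set $F$, and Lemma B.2 proves the claim.

By enlarging $F$, we can also make the new run's pulls of other arms meet any prescribed sparse set only finitely often.

**Step 4: Make arm 1 lead at level $h_2$.** If the arm $j$ of Step 1 is arm 1, use Step 2 with $h=h_2$. Otherwise, use Steps 2 and 3 to reach a flat table of type $(j,h_1,v)$.

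In that table, arm 1 is pulled on a sparse set $E_1$. Set column 1 to $h_2$ outside $E_1\cap(t_0,\infty)$, which causes at most $t_0$ conflicts. Apply Lemma B.1 with $g=h_1$ and with $r(t)$ the number of the first $t$ entries of column $j$ that differ from $h_1$. For large $t_0$, arm 1 leads at level $h_2$.

**Step 5: Merge.** By Steps 3 and 4, $Y\approx A$ and $Y'\approx A'$ for flat tables of types $(1,h_2,v)$ and $(1,h_2,v')$. Let $E_2,E_2'$ be the sparse sets on which their runs pull arm 2. Choosing $A'$ after $A$, we may assume that $E_2\cap E_2'$ is finite.

For $t_0$ beyond this intersection, define a column

$$w_t=\begin{cases}v,&t>t_0,\ t\in E_2,\\v',&t>t_0,\ t\in E_2',\\1,&\text{otherwise.}\end{cases}$$

Use $w$ as column 2 in both tables. Each replacement causes at most $t_0$ conflicts. Apply Lemma B.1 with $E=E_2\cup E_2'$, with $g=h_2$, and with $r(t)$ counting the exceptional entries of column 1. For large $t_0$, arm 2 leads at level 1 in both tables.

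Finally, flatten both tables with the same constant. Almost every constant works for both. The resulting tables differ in finitely many entries, so they are equivalent. ∎

### B.3 Proof of Corollary 6.5

Given $\alpha>0$, choose $k$ such that $\sup_T\rho(\tau_T,\tau'_T)\le k$ with probability at least $1-\alpha$. Averaging Lemma 5.2 over the two runs gives

$$\mathbb P_{\nu'}[\mathcal M_T\notin E_T]\le e^{k\epsilon}\,\mathbb P_\nu[\mathcal M_T\notin E_T]+ke^{k\epsilon}\delta_T+\alpha.$$

Let $T\to\infty$ and then $\alpha\to0$. The converse is symmetric. ∎

## Appendix C: Additional Details on Arbitrary Action Rules

### C.1 Proof of Theorem 6.6

We use the following result of [Lyu22, VZ23]. Suppose two finite interactive mechanisms are $(\epsilon',\delta')$-close against every adversary. Then one interactive simulator reproduces either of them, given only $(\epsilon',\delta')$ randomized response on the bit that says which. This response reveals the bit with probability $\delta'$, and otherwise reports it with odds $e^{\epsilon'}:1$.

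The latter report has relative entropy at most $\epsilon'^2/2$ between the two values of the bit. By Pinsker's inequality, switching up to $M$ independent such mechanisms changes an adversary's view by at most

$$M\delta'+\epsilon'\sqrt M/2\tag{8}$$

in total variation, even when the interactions are interleaved.

**Step 1: Masking is hard to detect.** Let $\mu\le3/4$. A *real* silo faces $\nu_\mu$. A *masked* silo also faces $\nu_\mu$, except that its first $m$ pulls of arm 2 pay zero.

Let $Y\in\{0,1\}^T$ be the rewards of arm 2. For a conversation $z$, let $q(z\mid Y)$ be the probability that the silo sends its messages in $z$ when it receives the others. Let $w(z)$ be the corresponding factor for an adversary, so that $z$ has probability $w(z)q(z\mid Y)$. With $Y^{\oplus t}$ denoting $Y$ with entry $t$ flipped, put

$$u(z,Y)=\sum_{t=1}^T\big(q(z\mid Y)-e^\epsilon q(z\mid Y^{\oplus t})\big)_+.$$

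Privacy gives $\sum_zw(z)u(z,Y)\le T\delta$ for every $Y$.

For fixed $z$, the actions are deterministic. Run the silo, and set to zero the entry read at each of its first $k$ pulls of arm 2. Call the resulting vector $Y^{z,k}$. A silo masked for $k$ pulls has the factor $q_k(z)=\mathbb E\,q(z\mid Y^{z,k})$.

Given $z$, the value of $Y^{z,k}$ determines which positions were set to zero. Hence, for every $y$,

$$\mathbb P[Y^{z,k}=y]\le(1-\mu)^{-k}\,\mathbb P[Y=y]\le4^k\,\mathbb P[Y=y].$$

If $|k-k'|=1$, then $Y^{z,k}$ and $Y^{z,k'}$ differ in at most one entry. So for such $k,k'\le m$,

$$q_k(z)\le e^\epsilon q_{k'}(z)+4^m\,\mathbb E\,u(z,Y).$$

Consecutive masks are therefore $(\epsilon,4^mT\delta)$-close. Real and masked silos are $(m\epsilon,8^mT\delta)$-close, because $me^{m\epsilon}\le2^m$. Under the hypotheses, (8) is at most $0.05$.

**Step 2: Remove the other silos' information.** Fix a silo $i$, and consider four experiments:

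- $P_\mu$: all silos are real.
- $P^i_\mu$: silo $i$ is real and the others are masked.
- $\hat P_\mu$: all silos are masked.
- $Q_\mu$: silo $i$ is real and the others face $\nu_0$.

Treat silo $i$ as part of the adversary. By (8), its trajectory has laws within $0.05$ in total variation under $P_\mu$ and $P^i_\mu$.

Let $A$ be the event that some other silo pulls arm 2 more than $m$ times. The experiment $\hat P_\mu$ agrees with a run on $\nu_0$ until some silo makes an $(m+1)$st pull. So $\hat P_\mu(A)\le0.01$. Treating the other silos as the adversary gives $P^i_\mu(A)\le0.06$.

Outside $A$, the experiments $P^i_\mu$ and $Q_\mu$ can be coupled to coincide. Silo $i$'s trajectory therefore has laws within $0.11$ under $P_\mu$ and $Q_\mu$.

**Step 3: Two-point test.** Let $\mu_\pm=1/2\pm\Delta$ and $n=\min\{T,\lfloor1/(16\Delta^2)\rfloor\}$. The experiments $Q_{\mu_+}$ and $Q_{\mu_-}$ differ only in silo $i$'s rewards, and $\mathrm{KL}(\mathrm{Ber}(\mu_+)\,\|\,\mathrm{Ber}(\mu_-))\le9\Delta^2$. Over the first $n$ rounds, their total variation distance is at most $\sqrt{9/32}<0.54$.

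The first $n$ actions of silo $i$ thus have laws within $0.76$ under $P_{\mu_+}$ and $P_{\mu_-}$. In each of those rounds, its probabilities of playing the wrong arm on the two instances sum to at least $1/5$. Summing over rounds and silos, the two expected regrets add up to at least $Mn\Delta/5$. The last claim follows by taking $\Delta=1/(4\sqrt T)$. ∎

### C.2 Proof of Theorem 6.7

**Privacy.** The messages use disjoint users and independent coins. The server only selects which of these prescribed messages are sent. It therefore suffices to check each message. A pooling message is the Laplace mechanism on a sum with fixed actions and sensitivity one.

In one repetition of the gate, the probability of ending active is $\prod_jp_j$, where $p_j\in[0,1]$ depends only on the records of block $j$. A given user of that block is selected with probability $2\ell4^j/n$. If selected, she changes the probability of staying active by at most $2^j/(\ell4^j)$. So she changes $\prod_jp_j$ by at most

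$$2^{J+1}/n=2^{-J}/\ell\le\gamma/\ell.$$

The mean of the bit changes by at most $\epsilon/(2\ell)$. Both outcomes have probability at least $1/4$, so the likelihood ratio is at most $1+2\epsilon/\ell\le e^\epsilon$.

**Regret.** Apply Hoeffding's inequality, the Chernoff bound for Laplace sums and a union bound. For large $C$, the following hold except with probability $1/(100MT)$:

1. Every completed gate test has $|\hat\Delta_j-\Delta|\le2^{-j}$.
2. The average of the bits differs by less than $1/(4\sqrt M)$ from its mean given the active flags.
3. Every pooled sum is within its commitment threshold of its mean.

The failure event adds at most one to the expected regret.

*Pooling.* Any commitment is correct, and one occurs once $M2^k\Delta$ exceeds twice the threshold. This happens for some $2^k=O(1+\ell^2/(M\Delta^2)+\ell/(\gamma\Delta))$. Pooling thus costs each silo $\widetilde O(1+1/(M\Delta)+1/\gamma)$. This proves the per-silo bound when $\gamma\ge1/2$.

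*Gate.* Test $j\ge2$ runs only if $\hat\Delta_{j-1}<3\cdot2^{1-j}$, which forces $2^j<8/\Delta$. All tests together therefore cost $O(\ell^2/\Delta)$. UCB1 costs $O(\ell/\Delta)$ in expectation over the whole horizon [ACF02], since users are assigned to it before their rewards are seen. The gate lasts $O(\ell^2J/\gamma^2)$ rounds, so it also costs at most $\widetilde O(\Delta/\gamma^2)$. The smaller of these bounds is $\widetilde O(\min\{1/\Delta,1/\gamma\})$.

*Decision.* Recall that $\gamma/2<2^{-J}\le\gamma$.

- If $\Delta\le\gamma/2$, every repetition ends active and the silos pool. The pooling cost is then also $\widetilde O(1/\Delta)$.
- If $\Delta\ge4\gamma$, every repetition ends inactive and the silos keep UCB1. Its cost $\widetilde O(1/\Delta)$ is then also $\widetilde O(1/\gamma)$.
- Otherwise $\Delta=\Theta(\gamma)$, and either choice meets both bounds.

This proves the per-silo bound. Combining it with the trivial bound $T\Delta$ gives the group regret. On $\nu_0$ we have $\Delta=1/2$ and UCB1 is deterministic, so the same estimates give $O(\ell^2)$ pulls of arm 2 on the good event.

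Finally, the pooling messages can be clipped to a large interval and finely rounded. This is post-processing and preserves these bounds, so the comparison with Theorem 6.6 holds with finitely many transcripts. ∎
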